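# A GLOBALLY CONVERGENT RAYLEIGH QUOTIENT ITERATION FOR ALL EIGENVECTORS OF A MATRIX WITH DISTINCT EIGENVALUES, WITHOUT ORTHOGONALISATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We present a simultaneous Rayleigh quotient iteration that uses neither orthogonalisation nor deflation. Its $n$ eigenvector estimates influence one another only through scalar shifts. For every real symmetric matrix with distinct eigenvalues, we prove that in exact arithmetic it converges from almost every start to a *complete* set of eigenvectors. All estimates converge simultaneously, with order at least seven per sweep. The two-sided form, with complex starting vectors, does the same for every complex matrix with distinct eigenvalues, normal or not.

The result is quantitative. From any start perturbed by Gaussian noise, the fast phase begins with high probability after a number of sweeps that is polynomial in $n$, logarithmic in the eigenvector condition number and the inverse noise level, and doubly logarithmic in the inverse relative eigenvalue gap.

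## 1. INTRODUCTION

The Rayleigh Quotient Iteration (RQI) finds an eigenvector of a symmetric matrix $A$ from almost every starting vector, and its final convergence is cubic [2, 3]. To obtain all eigenvectors one normally finds them in turn and deflates. For refinement and tracking it is preferable to keep $n$ estimates and improve them all by the same rule. Something must then stop two estimates from choosing the same eigenvector.

The algorithms of [4, 5] do this by orthogonalising the whole set. Nikpour, Hüper and Manton [1] showed that less is needed near a solution. After an RQI step on one estimate, their first algorithm projects all the others onto its orthogonal complement, and their second projects only the next one. They proved local cubic convergence for both. In experiments the first usually converged from remote starts as well, while the second did not. This raises the question of how much orthogonalisation global convergence requires.

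The convergence theorems of [1] are local, as is that for the later refinement method of Ogita and Aishima [6]. Without symmetry the problem is harder. The eigenvectors are no longer orthogonal, and the ordinary RQI can fail on an open set [7]. Ostrowski's two-sided iteration [8] and its block form [9] restore cubic convergence, but the analyses there are again local. For the related task of finding all roots of a polynomial at once, both the Weierstrass and the Ehrlich–Aberth iterations fail to be generally convergent [10, 11]. Global guarantees for nonnormal matrices have been obtained by other means: exceptional and higher degree shifts with deflation [12], spectral bisection [13], and homotopy [14].

In this paper we show that, for distinct eigenvalues, global convergence requires *no* orthogonalisation and no symmetry. We replace the projector in the first algorithm of [1] by a rational function of $A$ of degree one. The resulting iteration has no tests, parameters or restarts, and it finds all eigenvectors from almost every start. We also show that this fails if any two estimates are prevented from interacting. These are results about the dynamics of a simultaneous iteration in exact arithmetic. They do not improve the operation counts of [12, 13].

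Suppressing an eigenvector by a factor $A-\rho I$ is a classical device, used for example in implicit restarting [15]. Spectral weights are also classical coordinates [16]. We show that in these coordinates the estimates compete for eigenvalues like the bidders in Bertsekas' auction algorithm [17], although with different bidding rules. The main work is to prove that an auction which does not finish keeps its unresolved part in a slowly growing region. Each step expands volume, so this is unlikely.

*Notation*: Throughout, $n\ge2$ and $A=V\operatorname{diag}(\lambda_1,\dots,\lambda_n)V^{-1}$ has distinct eigenvalues. We write $V=[v_1,\dots,v_n]$, scale it so that $\|V\|=1$ in the spectral norm, and put

$$\kappa=\|V^{-1}\|,\qquad \gamma=\frac{\min_{k\ne l}|\lambda_k-\lambda_l|}{\max_{k,l}|\lambda_k-\lambda_l|}.$$

For real symmetric $A$ we take $V$ orthogonal, so $\kappa=1$. The symbol $\top$ denotes the transpose without conjugation, and $[n]=\{1,\dots,n\}$.

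## 2. ALGORITHMS

Each estimate is a pair of vectors $(x,y)$, with Rayleigh quotient $R(x,y)=y^\top Ax/y^\top x$. We treat two cases together.

- In the *symmetric case*, $A$ is real symmetric, $x\in\mathbb R^n$ and $y=x$.
- In the *general case*, $A$ is complex and $x,y\in\mathbb C^n$ are chosen separately.

Consider the symmetric case first. Let $\rho=R(x,x)$, $z=(A-\rho I)^{-1}x$ and $\rho'=R(z,z)$. Since $z^\top x=(\rho'-\rho)z^\top z$,

$$\Big(I-\frac{zz^\top}{z^\top z}\Big)x=Mx,\qquad M=(A-\rho' I)(A-\rho I)^{-1}. \tag{1}$$

The projector on the left is the one that [1] applies to the other estimates. We apply $M$ instead.

**Algorithm 2.1**

1. *Choose estimates $(x^{(i)},y^{(i)})$, $i\in[n]$.*
2. *For $i=1,2,\dots,n$ do:*

   *(a) Let $\rho=R(x^{(i)},y^{(i)})$. Replace $x^{(i)}$ by $(A-\rho I)^{-1}x^{(i)}$ and $y^{(i)}$ by $(A-\rho I)^{-\top}y^{(i)}$.*

   *(b) Let $\rho'$ be the new value of $R(x^{(i)},y^{(i)})$, and let $M$ be as in (1). For $j\ne i$, replace $x^{(j)}$ by $Mx^{(j)}$ and $y^{(j)}$ by $M^\top y^{(j)}$.*
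3. *Normalise all vectors and go to 2.*

One pass through (a) and (b) is a *step*, and steps $i=1,\dots,n$ form a *sweep*. A step needs a single factorisation, of $A-\rho I$, as in [1]. No inner product between different estimates is formed. We say that the algorithm *breaks down* if a Rayleigh quotient is undefined or equals an eigenvalue.

**Theorem 2.1** *Let $A$ have distinct eigenvalues. In exact arithmetic, the following hold in both the symmetric and the general case.*

*(i) For almost every start, Algorithm 2.1 never breaks down, and there are a permutation $\pi$ and an integer $S$ such that, for every $s\ge0$, after $S+s$ sweeps*

$$\max_i\ \sin\angle\big(x^{(i)},v_{\pi(i)}\big)\le 2^{-7^s}. \tag{2}$$

*(ii) Let $0<\sigma\le1$ and $0<\delta<1$. Let each starting vector be a fixed vector of norm at most one plus $\sigma$ times a standard Gaussian vector. The Gaussian vectors are independent, real in the symmetric case and complex in the general case. Then with probability at least $1-\delta$ one can take*

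$$S=\Big\lceil C\Big(n^4+n^2\log\frac\kappa\sigma+n^2\log\log\frac e\gamma+\log\frac1\delta\Big)\Big\rceil, \tag{3}$$

*where $C$ is an absolute constant.*

The proof needs five lemmas. Rescaling $A$ or the vectors does not change the directions produced. We therefore omit the normalisation and assume $\gamma\le|\lambda_k-\lambda_l|\le1$ for $k\neq l$.

***Weights and volume.*** Put $\xi^{(i)}=V^{-1}x^{(i)}$ and $\zeta^{(i)}=V^\top y^{(i)}$. The *weights* $w_{ik}=\xi^{(i)}_k\zeta^{(i)}_k$ form a matrix $W$ with rows $w_i$. The Rayleigh quotient of estimate $i$ is $\rho(w_i)$, where

$$\rho(w)=\frac{\sum_k\lambda_kw_k}{\sum_kw_k}.$$

Step $i$ becomes

$$w_{ik}\mapsto\frac{w_{ik}}{(\lambda_k-\rho)^2},\qquad w_{jk}\mapsto w_{jk}\Big(\frac{\lambda_k-\rho'}{\lambda_k-\rho}\Big)^2\quad(j\ne i). \tag{4}$$

Almost every start has $W\in\mathbb G^{n\times n}$, where $\mathbb G=(0,\infty)$ in the symmetric case and $\mathbb G=\mathbb C\setminus\{0\}$ in the general case. Equip $\mathbb G$ with the measure $dw/w$, respectively $d\log|w|\,d\arg w/2\pi$, which is invariant under multiplication. Write $\mu$ for this measure and its powers. The box

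$$\mathcal B(a)=\{W:\ |\log|w_{ik}||\le a\text{ for all }i,k\}$$

has measure $(2a)^{n^2}$.

For $i\in J\subseteq[n]$ and $K\subseteq[n]$ with $|K|\ge2$, let $\Phi_{i,J,K}$ apply (4) to the block $J\times K$ and leave the other entries unchanged. Both Rayleigh quotients are formed from the indices in $K$ only. A step of the algorithm is $\Phi_{i,[n],[n]}$.

**Lemma 2.1** *Each $\Phi=\Phi_{i,J,K}$ is defined almost everywhere, and $\mu(\Phi^{-1}\mathcal A)\le\mu(\mathcal A)/3$ for every Borel set $\mathcal A$.*

PROOF. Consider $r(w)_k=w_k(\lambda_k-\rho(w))^{-2}$ on $\mathbb G^K$. It is defined outside finitely many hyperplanes. We have

$$d\rho=\frac{\sum_l w_l(\lambda_l-\rho)\,d\log w_l}{\sum_lw_l},\qquad d\log r_k=d\log w_k+\frac{2\,d\rho}{\lambda_k-\rho}.$$

In logarithmic coordinates the derivative is thus the identity plus a rank one matrix of trace 2, so its determinant is 3. The Jacobian with respect to $\mu$ is 3 in the symmetric case and 9 in the general case.

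If $r(w)=z$, then $w_k=z_k(\lambda_k-\rho)^2$, where $\rho$ solves $\sum_kz_k(\lambda_k-\rho)^3=0$. In the symmetric case this cubic is strictly decreasing, so $z$ has at most one preimage. In the general case almost every $z$ has at most three. In both cases the change of variables formula gives the factor $1/3$ for $r$.

In particular, $\rho'$ is almost everywhere defined and different from the eigenvalues. For fixed $w_i$, the other rows are multiplied entrywise by elements of $\mathbb G$, which preserves $\mu$. Fubini's theorem completes the proof. □

Preimages of null sets are therefore null, and breakdown occurs only for a null set of starts.

***Local convergence.*** For a map $\pi:[n]\to[n]$ put

$$q=\max_i\max_{l\ne\pi(i)}\Big|\frac{w_{il}}{w_{i\pi(i)}}\Big|,\qquad \omega=\frac{16nq}{\gamma}.$$

**Lemma 2.2** *Let $\pi$ be a permutation and $\omega\le1/(8n)$. Barring breakdown, $\omega$ at most doubles during the next $n$ steps, and after them it is at most the seventh power of its initial value.*

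PROOF. Let $q_0,\omega_0$ be the initial values and put $\tau=\omega_0/2$. Suppose that $q\le2q_0$ before step $i$, and let $k=\pi(i)$. Then

$$|\rho-\lambda_k|\le \frac{nq}{1-nq}\le 2nq\le\frac{\gamma\tau}2.$$

Put $z=2|\rho-\lambda_k|/\gamma\le\tau$. Since $|\lambda_l-\rho|\ge\gamma/2$ for $l\ne k$, the ratios in row $i$ are multiplied by at most $z^2\le\tau^2$. Hence $|\rho'-\lambda_k|\le\gamma\tau z^2/2$, and

$$\Big|\frac{\lambda_k-\rho'}{\lambda_k-\rho}\Big|\le\tau^2,\qquad \Big|\frac{\lambda_l-\rho'}{\lambda_l-\rho}-1\Big|\le2\tau\quad(l\ne k). \tag{5}$$

In a row $j\ne i$ we have $\pi(j)\ne k$. So each of its ratios is multiplied by at most $\alpha=((1+2\tau)/(1-2\tau))^2$, and the ratio with $l=k$ by at most $\alpha\tau^4$.

As $\alpha^n<2$, the bound $q\le2q_0$ persists for $n$ steps. During these steps every ratio receives one factor $\tau^2$ and one factor $\tau^4$. At the end $q\le2q_0\tau^6$, so $\omega\le\omega_0^7$. □

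***The auction.*** For $w\in\mathbb G^n$ and $k\in[n]$ define

$$\ell_0=\sum_lw_l,\quad \ell_k=\sum_l(\lambda_l-\lambda_k)w_l,\quad N_0=\max_l|w_l|,\quad N_k=\max_{l\ne k}|w_l|.$$

Then $\rho(w)-\lambda_k=\ell_k/\ell_0$. The *margin* of $w$ on $k$ is $m_k=\log(N_0/N_k)\ge0$. It is positive for at most one $k$. Any $k$ with $|w_k|=N_0$ is a *favourite* of $w$.

Fix $\eta\ge\max\{1,\log(1/\gamma)\}$. Call $w$ *regular* if $|\ell_k|\ge ne^{-\eta}N_k$ for $k=0,\dots,n$. Call step $i$ regular if $w_i$ is regular both before and after it. Since $|\ell_k|\le nN_k$ always holds, a regular $w$ satisfies

$$\big|\log|\lambda_k-\rho(w)|+m_k\big|\le\eta\qquad(k\in[n]). \tag{6}$$

Write $u_{ik}=\log|w_{ik}|$. On $\mathbb C\setminus\{0\}$ we use the multiplication invariant metric $d(a,b)=|\operatorname{Log}(a/b)|$, with the principal logarithm.

**Lemma 2.3** *(a) Let step $i$ be regular, and let $k$ be a favourite of $w_i$ before the step, with margin $g$. Up to an error of at most $12\eta$ in each entry of $u$, the step is*

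$$u_{ik}\mapsto u_{ik}+2g,\qquad u_{jk}\mapsto u_{jk}-4g\quad(j\ne i), \tag{7}$$

*with all other entries unchanged.*

*(b) Let $w$ be regular, $\tilde w\in\mathbb G^K$ and $e^\eta\varepsilon\le1/4$. Suppose that $d(\tilde w_l,w_l)\le\varepsilon$ for $l\in K$. Suppose also that for $l\notin K$, $|w_l|$ is at most $\varepsilon$ times the second largest modulus in $w$. Then $\rho(\tilde w)$ is defined, is not an eigenvalue, and*

$$d\big(\lambda_k-\rho(\tilde w),\lambda_k-\rho(w)\big)\le8e^\eta\varepsilon\qquad(k\in[n]).$$

PROOF. (a) By (4) and (6), row $i$ changes as in (7) with error at most $2\eta$. Its new margins are therefore $3g$ on $k$ and zero elsewhere, with error at most $4\eta$. By (6) again, $\log|\lambda_l-\rho'|$ is $-3g$ for $l=k$ and zero otherwise, with error at most $5\eta$. Substituting in (4) gives the other rows, with error at most $10\eta+2\eta$.

(b) Extend $\tilde w$ by zeros. Every $N_k$ is at least the second largest modulus in $w$, so for $k=0,\dots,n$

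$$|\ell_k(\tilde w)-\ell_k(w)|\le2\varepsilon nN_k\le2e^\eta\varepsilon|\ell_k(w)|\le\tfrac12|\ell_k(w)|.$$

Hence $d(\ell_k(\tilde w),\ell_k(w))\le4e^\eta\varepsilon$. Now take quotients. □

We read (7) as follows: *bidder* $i$ *bids* $g$ on *object* $k$. Ties between favourites are broken by the smallest index. The *price* $p_k$ is the sum of all bids made so far on $k$, and the *owner* of $k$ is its most recent bidder. A step is *contested* if, just before it, another bidder has positive margin on the object being bid on. A superscript $t$ denotes the value after $t$ steps.

Fix an integer $S\geq1$, put $L=nS$, and fix $E\ge S+12\eta L$. A run is *stalled* if

- $W^0\in\mathcal B(S)$ and the first $L$ steps are regular, and
- at every time $0\le t\le L$ there is an object on which all margins are less than $E$.

For a stalled run, let $T$ be the larger of $S$ and the number of contested steps among the first $L$. Put

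$$F=13LE\cdot10^{\lceil\sqrt T\rceil}. \tag{8}$$

For the analysis only, we *retire* an object and its owner at the end of the step in which the price of the object first exceeds $6F$. Let $J_t$ and $K_t$ be the bidders and objects not yet retired when the $t$-th step begins. That step is *active* if its bidder is in $J_t$.

**Lemma 2.4** *In a stalled run the following hold up to time $L$.*

*(a) $|K_t|\ge2$, and at least $T$ steps are active.*

*(b) From its retirement on, a bidder has margin at least $E$ on the object with which it retired.*

*(c) If $i\in J_t$ and $l\notin K_t$, then at times $t-1$ and $t$, $|w_{il}|$ is at most $e^{-E}$ times the second largest modulus in $w_i$.*

*(d) $|u^t_{ik}|\le129F$ for $(i,k)\in J_t\times K_t$.*

PROOF. *Only cheap objects are contested.* Let $b_{ik}$ be the sum of the bids of $i$ on $k$, and put $\bar u_{ik}=6b_{ik}-4p_k$. By Lemma 2.3(a),

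$$|u_{ik}-\bar u_{ik}|\le E,\qquad -4p_k\le\bar u_{ik}\le2p_k. \tag{9}$$

Let $p_*=\min_kp_k$ and $f=4p_*+2E$. Both are nondecreasing in time.

If $k$ is a favourite of $i$, comparison with the cheapest object gives $\bar u_{ik}\ge-f$. The same bound holds if $i$ owns $k$: it held just before the last bid on $k$, and $\bar u_{ik}$ has not decreased since. On the other hand, $\bar u_{ik}+\bar u_{jk}\le-2p_k$ for $i\ne j$. Therefore $p_k\le f$ just before any contested bid on $k$, and just before any change of its owner.

Suppose that $i$ owns $k$. It follows that all but at most $f$ of $p_k$ comes from the bids made by $i$ since anyone else last bid on $k$. The exact rule (7) can lower the margin $m_{ik}$ of $i$ on $k$ only when someone else bids on $k$. The errors lower it by at most $24\eta$ per step, hence by at most $2E$ in total. So each of these bids is at most the current value of $m_{ik}+2E$. We obtain

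$$p_k\le f+L(m_{ik}+2E),\qquad u_{jk}\le6f-4p_k+E\quad(j\ne i). \tag{10}$$

*The lowest price grows slowly.* Let $o_k=\max_im_{ik}$. The exact rule (7) can lower $o_k$ only at a contested bid $g$ on $k$. Even then the new value is at least

$$\max\{3g,\ o_k-4g\}\ge\tfrac37o_k.$$

Let $s\le t$, and suppose that $c$ of the steps $s+1,\dots,t$ are contested. Choose $k$ with $o_k^t<E$. Working backwards and including the errors gives $o_k\le3E(7/3)^c$ at all times from $s$ to $t$. This bounds every bid on $k$ in that interval. By (10) it also bounds $p_k^s$, which is zero if $k$ has no owner at time $s$. Thus

$$p_*^t\le p_k^t\le f^s+2LE+6LE(7/3)^c\le4p_*^s+9LE(7/3)^c.$$

Let $h=\lceil\sqrt T\rceil$. Divide the run into at most $h$ intervals, each containing at most $h$ contested steps. Iterating the last inequality from $p_*^0=0$ gives $p_*^L\le3LE(28/3)^h$. Hence $f\le F$ throughout.

*Two objects stay cheap.* If $p_k\ge3F$, the owner of $k$ can no longer change. By (10) its margin on $k$ is at least $2F/L-2E\ge E$, and every other bidder $j$ has

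$$u_{jk}\le7F-4p_k\le-5F. \tag{11}$$

This proves (b). It also shows that distinct objects of price at least $3F$ have distinct owners.

Suppose that there were $n-1$ such objects at time $L$. The remaining object would be the cheapest, since $p_*\le F/4$. By (9), the remaining bidder would have $u\ge-F$ on it, and by (11) a margin of at least $4F$. Every object would then carry a margin of at least $E$, contrary to stalling. So two objects have price below $3F$ throughout. By (9), every row of $u$ has two entries that are at least $-13F$.

*Conclusion.* These two objects never retire, so $|J_t|=|K_t|\ge2$ and at least $S$ steps are active. A contested bid is made on an object of price at most $F$, so by (b) it is not made by a retired bidder. This proves (a).

By (11), a retired object $l$ has $u_{il}\le-17F$ for every $i$ other than its owner. Since $4F\ge E$, this proves (c).

Finally, let $k\in K_t$. Before the $t$-th step, (9) gives $u_{ik}\le13F$ for all $i$, so a bid on $k$ is at most $26F$. Hence $p_k^t\le32F$, and (9) gives (d). □

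***Removing the retired entries.*** The entries of $u$ in retired rows and columns may grow too quickly for a volume argument. We therefore compare the run with a model in which they are frozen.

The *pattern* of a stalled run is the list of retirement times of all bidders and objects. There are at most $(L+1)^{2n}$ patterns. A pattern defines a map $\Psi$ as follows. For $t=1,\dots,L$, apply $\Phi_{i,J_t,K_t}$ if the $t$-th step is active with bidder $i$, and do nothing otherwise.

**Lemma 2.5** *If $\Psi$ belongs to the pattern of a stalled run, then $\Psi(W^0)$ is defined and lies in $\mathcal B(130F)$.*

PROOF. Put $\varepsilon_t=e^{8\eta t-E}$. For $0\le t\le L$ we have $e^{-E}\le\varepsilon_t\le e^{-8\eta}$. We show by induction that after $t$ steps the model and the run differ by at most $\varepsilon_t$, in the metric $d$, on each entry of $J_t\times K_t$. They agree initially. Write $\varepsilon=\varepsilon_{t-1}$.

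Suppose that the step is active. By Lemmas 2.4(c) and 2.3(b), the two versions of each $\lambda_k-\rho$ differ by at most $8e^\eta\varepsilon$. The updated rows of the bidder therefore differ by at most $17e^\eta\varepsilon$. Since $17e^{2\eta}\varepsilon\le1/4$, the same lemmas apply again, and the two versions of $\lambda_k-\rho'$ differ by at most $136e^{2\eta}\varepsilon$. By (4), all entries of the block differ by at most $289e^{2\eta}\varepsilon\le\varepsilon_t$.

Suppose instead that the bidder has retired with object $k$. By Lemma 2.4(b) and (6), both $\rho$ and $\rho'$ are within $e^\eta\varepsilon$ of $\lambda_k$. For $l\in K_t$ we have $|\lambda_l-\lambda_k|\ge e^{-\eta}$. The multiplier in (4) is therefore within distance $8e^{2\eta}\varepsilon$ of 1, and the bound $\varepsilon_t$ holds again.

An entry of the model no longer changes once it has left the block. Lemma 2.4(d) now gives the result. □

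PROOF OF THEOREM 2.1. We prove (ii). Part (i) follows by taking centred starting vectors and letting $\delta\to0$.

Take $S$ from (3), with $C$ sufficiently large, and put

$$L=nS,\qquad P=L+\log(1/\gamma),\qquad\eta=P^3,\qquad E=13P^4.$$

*The initial density.* We claim that the density of $W^0$ with respect to $\mu$ is at most

$$D=(2\kappa/\sigma)^{2n^2}.$$

In the symmetric case the $\xi_k^{(i)}$ are independent Gaussians with variance $\sigma^2$ and mean of modulus at most one. If $\varphi$ is the density of one of them, its square has $\mu$-density at most $\sup|\xi|\varphi(\xi)\le1/\sigma$.

In the general case let a starting vector $x$ have mean $a$. Since $|\det V|\le1$, the $\mu$-density of $\xi=V^{-1}x$ is at most

$$\Big(\frac2{\sigma^2}\Big)^ne^{-\|x-a\|^2}\prod_k|\xi_k|^2\le\Big(\frac{2\kappa^2\|x\|^2}{n\sigma^2}\Big)^ne^{-\|x-a\|^2}\le\Big(\frac{2\kappa}\sigma\Big)^{2n}.$$

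The last step uses $\|x\|^2/n\le2(1+\|x-a\|^2/n)$. Entrywise multiplication by the independent vector $\zeta$ preserves this bound, and the rows are independent. This proves the claim.

We now exclude three events, each of probability at most $\delta/3$.

*An extreme start.* Each initial $\xi^{(i)}_k$ and $\zeta^{(i)}_k$ is Gaussian, with mean of modulus at most $\kappa$ and standard deviation in $[\sigma/\kappa,\kappa]$. All their moduli lie in $[e^{-S/2},e^{S/2}]$, except with probability at most $6n^2(\kappa/\sigma)e^{-S/2}\le\delta/3$. Outside this event, $W^0\in\mathcal B(S)$.

*An irregular step.* Let $U=\max|u_{ik}|$. A bid is at most $2U$, so a regular step replaces $U$ by at most $9U+12\eta$. The same bound holds after part (a) of a step if $w_i$ was regular before it.

Suppose that $W^0\in\mathcal B(S)$ and that one of the first $L$ steps is irregular. Then one of the $2L$ states just before or just after a part (a) lies in $\mathcal B(B)$, where $B=3\eta\,9^L$, and has an irregular row for the current bidder $i$. Part (a) is the map $\Phi_{i,\{i\},[n]}$, so by Lemma 2.1 each of these states has density at most $D$.

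Put $\theta=ne^{-\eta}/\gamma\le1/2$. If $w$ is irregular, one of the $n+1$ forms $\ell_k$ has a term $c_lw_l$ with $|\ell_k|<\theta|c_lw_l|$. With the other entries fixed, this reads $|1+\beta/w_l|<\theta$ for a constant $\beta$. Such $w_l$ form a set of measure at most $\log\frac{1+\theta}{1-\theta}\le3\theta$. The probability of the event is therefore at most

$$6Ln(n+1)\,\theta D(2B)^{n^2}\le\exp\big(-P^3+O(P^2)\big)\le\delta/3.$$

*A stalled run.* Fix $T\in[S,L]$ and a pattern with at least $T$ active steps. By Lemma 2.1,

$$\mu\big(\Psi^{-1}\mathcal B(130F)\big)\le3^{-T}(260F)^{n^2}.$$

By Lemmas 2.4(a) and 2.5, the probability of a stalled run is at most

$$\sum_{T=S}^LD(L+1)^{2n}\,3^{-T}\big(3380\,LE\cdot10^{\lceil\sqrt T\rceil}\big)^{n^2}. \tag{12}$$

The logarithm of a summand is at most

$$-T\log3+O\big(n^2\sqrt T+n^2\log P+\log D\big).$$

We have $\log P\le2\log S+\log\log(e/\gamma)$, so by (3) the error term is $O(T/\sqrt C)$. For large $C$ each summand is at most $2^{-T}$, and (12) is at most $2^{1-S}\le\delta/3$.

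*Conclusion.* Outside these events and a null set, there is a time $t\le L$ at which every object carries a margin of at least $E$. A bidder has positive margin on at most one object, so this defines a permutation $\pi$ with $q\le e^{-E}$. Then $\omega\le e^{-E/2}$. By Lemma 2.2, after $S+s$ sweeps we have $q\le e^{-7^sE/2}$.

The algorithm leaves each ratio $\xi_k^{(i)}/\zeta_k^{(i)}$ unchanged, so its modulus stays in $[e^{-S},e^S]$. Hence $|\xi_l^{(i)}/\xi^{(i)}_{\pi(i)}|\le e^Sq^{1/2}$ for $l\ne\pi(i)$, and

$$\sin\angle\big(x^{(i)},v_{\pi(i)}\big)\le\kappa\sqrt n\,e^Se^{-7^sE/4}\le2^{-7^s}.\qquad\square$$

**Remark 2.1** *The Rayleigh quotients converge to the $n$ eigenvalues, since $|\rho(w_i)-\lambda_{\pi(i)}|\le2nq$. By (5), the matrix $M$ of step $i$ tends to the identity minus the spectral projector of $\lambda_{\pi(i)}$. In the symmetric case this is the limit of the projector used in [1]. In the general case it is the appropriate oblique projector.*

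The second algorithm of [1] saves work by passing each update to the next estimate only. The corresponding economy here, with arbitrary recipients, is as follows.

**Algorithm 2.2** *Fix sets $\mathcal R_i\subseteq[n]\setminus\{i\}$. Run Algorithm 2.1, but in 2(b) update only the estimates $j\in\mathcal R_i$.*

**Theorem 2.2** *Let $A$ have distinct eigenvalues, and suppose that $j\notin\mathcal R_i$ and $i\notin\mathcal R_j$ for some $i\ne j$. In both the symmetric and the general case there is a nonempty open set of starts, from almost every point of which Algorithm 2.2 sends $x^{(i)}$ and $x^{(j)}$ to the same eigendirection.*

PROOF. Choose $\pi$ with $\pi(i)=\pi(j)$ and no other coincidences. The starts with nonzero weights and $\omega<1/(8n)$ form a nonempty open set. By Lemma 2.1, almost none of them lead to breakdown.

The map $\pi$ takes different values on a bidder and on any of its recipients. The proof of Lemma 2.2 therefore applies, except that the factor $\tau^4$ may be absent. Each sweep replaces $\omega$ by at most $\omega^3$. Thus $q\to0$, and both estimates converge to the direction of $v_{\pi(i)}$. □

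In particular, the variant that updates only the next estimate fails to converge globally for every $n\ge4$ and every matrix with distinct eigenvalues.

## 3. NUMERICAL EXAMPLE

The symmetric case with $n=2$ can be computed exactly. Let $A=\operatorname{diag}(0,1)$ and let $x^{(i)}$ be proportional to $(1,t_i)^\top$. Step 1 maps $(t_1,t_2)$ to $(-t_1^3,\,t_2t_1^{-4})$, and step 2 acts in the same way with the indices exchanged. With $z_i=\log_2|t_i|$, a sweep is the linear map

$$\begin{pmatrix}z_1\\z_2\end{pmatrix}\mapsto\begin{pmatrix}19&-4\\-12&3\end{pmatrix}\begin{pmatrix}z_1\\z_2\end{pmatrix}. \tag{13}$$

Its determinant is $3^2$, in agreement with Lemma 2.1, and its eigenvalues are $11\pm4\sqrt7$.

Start both estimates at the same vector, with $t_1=t_2=1/2$. Two independent RQIs would find the same eigenvector. Algorithm 2.1 separates them in one sweep.

| Sweep | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
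| $z_1$ | $-1$ | $-15$ | $-321$ | $-6927$ |
| $z_2$ | $-1$ | $9$ | $207$ | $4473$ |

The expanding direction of (13) is $z_2=(2-\sqrt7)z_1$. Its coordinates have opposite signs, so the estimates tend to different eigenvectors.

The exceptional starts form the contracting line $z_2=(2+\sqrt7)z_1$. At its nonzero points the two bidders contest one object forever, and their margins decay to zero. Thus "almost every" cannot be replaced by "every" in Theorem 2.1. Allowing for such contests is what produces the factor $10^{\lceil\sqrt T\rceil}$ in (8), and hence the term $n^4$ in (3).

## 4. DISCUSSION

It was concluded in [1] that full orthogonalisation is unnecessary close to the eigenvectors of a symmetric matrix. Theorem 2.1 shows that, for distinct eigenvalues, one can give up the orthogonalisation, the closeness and the symmetry together. It suffices that each estimate passes two scalars to all the others. By Theorem 2.2, no pair of estimates can be left without contact.

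Three questions remain open. The proof uses the fact that $M$ commutes with $A$, so it does not decide whether the first algorithm of [1], with its orthogonal projector, converges from almost every start. We do not expect the term $n^4$ to be sharp. Finally, the argument follows extremely small weights, and the behaviour in floating point arithmetic needs a separate analysis.
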